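# How Many Filters Does Spectral Filtering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral filtering makes the prediction of a symmetric linear dynamical system convex, by regressing on convolutions of the input with about $\log^2T$ fixed filters. We determine the tradeoff between the number of filters and the excess mean squared error. For a small constant error $\varepsilon$, it is necessary and sufficient to use $\Theta((\log\log T)^2/\varepsilon)$ random filters. The Hankel eigenvectors of Hazan, Singh and Zhang need $\Theta(\log^2T)$ filters for the same task. For polynomially small error, their count is optimal. In the batch setting, our lower bound holds for arbitrary nonlinear features of the input. The same methods show that the minimax regret under the absolute loss is $\Theta(\sqrt{T\log\log T})$.

## 1 Introduction

Fitting a linear dynamical system (LDS) to a time series is a non-convex problem. Hazan, Singh and Zhang [HSZ17] showed how to avoid it when the transition matrix is symmetric. They convolve the input with the top $O(\log^2T)$ eigenvectors of a fixed Hankel matrix. Over $T$ rounds, linear regression on these features competes with every such system, whatever its hidden dimension or spectral gap.

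The number of filters determines how many parameters must be learned, and we ask how small it can be. A system can have a memory of any length up to $T$, which gives about $\log T$ distinguishable time scales. One might expect each scale to need its own filter.

In fact, exponentially fewer filters suffice. Each mode of the system passes the frequencies below a cutoff and blocks those above it. The modes therefore behave like threshold functions on $\log T$ points, and thresholds can be compressed by random projection. We show that this compression is optimal.

### 1.1 Our contributions

Let $\mathcal E(k,T)$ be the smallest worst-case excess mean squared error of a possibly random bank of $k$ filters, relative to the best symmetric LDS. Section 2.2 gives the definition.

**Theorem 1** (Optimal tradeoff; informal). *For $1\le k\le c_0\log^2T$,*
$$\mathcal E(k,T)=\Theta\Big(\min\Big\{1,\ \frac1k\log^2\Big(2+\frac{\log T}{k}\Big)\Big\}\Big)\cdot e^{-\Theta(k/\log T)}.$$
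*An efficient online algorithm attains the upper bound. The lower bound holds for noiseless one-dimensional systems, with no restriction on the size of the filters or the regression coefficients.*

In particular, the error tends to zero exactly when $k/(\log\log T)^2\to\infty$. We also show that the Hankel filters do not achieve this (Theorem 2), and that a deterministic bank nearly does (Theorem 3).

| Filter bank | Excess error $\varepsilon$ | Number of filters |
|---|---|---|
| Hankel eigenvectors | small constant | $\Theta(\log^2T)$ |
| Best deterministic | small constant | $\Omega((\log\log T)^2)$ and $O((\log\log T)^3)$ |
| Best random | from $(\log T)^{-1/2}$ to a small constant | $\Theta((\log\log T)^2/\varepsilon)$ |
| Best of either kind | $T^{-\beta}$, for fixed $0<\beta<1$ | $\Theta(\log^2T)$ |

These results concern the architecture analyzed in [HSZ17], in which only the inputs are filtered. The restriction matters: if past outputs may also be filtered, constant error is possible with a number of filters independent of $T$ (Appendix E). However, the threshold structure also gives a lower bound against every algorithm.

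**Theorem 4** (Minimax regret; informal). *Under the absolute loss, the minimax regret against symmetric LDSs is $\Theta(\sqrt{T\log\log T})$, uniformly in all dimensions.*

For this loss, the arguments of [HSZ17] give a lower bound of order $\sqrt T$, and an upper bound that is larger by a power of $\log T$.

### 1.2 Related work

Spectral filtering has been extended to asymmetric systems [HLS+18, MH25] and to deep sequence models [ASCH23]. Recent guarantees still use on the order of $\log^2T$ filters [GSFH26, RAH26].

The lower bounds we know of address other obstructions. Rashidinejad, Jiao and Russell [RJR20] use Kolmogorov widths to show that systems with general spectra lack a low-dimensional linear approximation. Ran-Milo, Assos and Hazan [RAH26] bound the number of filters from below by a count of hard modes, which is trivial for stable symmetric systems. Song [Son26] determines how many recurrent states are needed for one fixed power-law kernel.

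Our tools come from elsewhere. The quantity $\mathcal E(k,T)$ is an agnostic analogue of the probabilistic dimension complexity of [KMS20]. Randomly projecting a factorization is a standard way to bound approximate rank [LS09, ALSV13], and our variance calculation is that of [AMS99]. The entrywise approximate rank of the $K\times K$ triangular matrix is known to lie between $\log^2K$ and $\log^3K$, up to constants; see [ALSV13]. We use the dyadic decomposition of Rademacher and Menshov, a square-function estimate of the kind found in [JOR96], and the Hilbert matrix as a witness against triangular truncation [KP70]. The lower bound in Theorem 4 adapts the phase construction of [BPS09].

## 2 Preliminaries

Throughout, $L=\log T$, the horizon $T$ exceeds an absolute constant, and implied constants are absolute. For a sequence $v$, write $\|v\|_T^2=\frac1T\sum_{t=1}^T\|v_t\|^2$.

### 2.1 Linear dynamical systems

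We use the model of [HSZ17], with all norm bounds set to 1. In round $t$, the learner sees $x_t\in\mathbb R^n$, predicts $y_t\in\mathbb R^m$, and then observes it. Equivalently, it predicts the increment $w_t=y_t-y_{t-1}$. Sequences vanish for $t\le0$. We call $(x,w)$ *admissible* if $\|x_t\|,\|w_t\|\le1$ for all $t$.

A comparator $\Theta=(A,B,C,D)$ has any hidden dimension $d$, and satisfies $0\preceq A\preceq I$ and $\|B\|_F,\|C\|_F,\|D\|_F\le1$. As in [HSZ17, Section 4.1], its predicted increment is
$$p^\Theta_t=(CB+D)x_t-Dx_{t-1}+\sum_{i\ge1}C(A^i-A^{i-1})Bx_{t-i}.$$
The data are *noiseless* if $w=p^\Theta$.

A *filter* is a summable real sequence $f(0),f(1),\dots$, acting by $(f*x)_t=\sum_if(i)x_{t-i}$. Let $\delta_i$ denote the unit filter at lag $i$. For $s\in[-\infty,\infty]$, put $\alpha=1/(1+e^s)$ and define
$$g_s(0)=0,\qquad g_s(i)=(1-\alpha)\alpha^{i-1}\quad(i\ge1).$$
Diagonalizing $A$ gives
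$$p_t^\Theta=(CB+D)x_t-Dx_{t-1}-\sum_{l=1}^dc_lb_l^\top(g_{s_l}*x)_t,\qquad\sum_l\|c_l\|\|b_l\|\le1.\tag{1}$$
In particular, $\|p_t^\Theta\|\le4$. An initial state of norm at most 1 would add terms whose norms sum to at most 1 over all rounds. This changes the total loss by $O(1)$, so we omit it.

Let $\Lambda=\lceil2L\rceil$. If $s\le-\Lambda$, then $\sum_{i<T}g_s(i)\le1/T$. If $s\ge\Lambda$, then $\|g_s-\delta_1\|_1\le2/T^2$. Hence *clipping* every $s_l$ to $[-\Lambda,\Lambda]$ changes each prediction by $O(1/T)$.

### 2.2 Filter banks as convex relaxations

Given a bank $\Phi=(\phi_1,\dots,\phi_k)$, let $\tilde X_t$ be the concatenation of $x_t$, $x_{t-1}$ and all $(\phi_j*x)_t$. The relaxation predicts $w_t$ by $M\tilde X_t$, for a matrix $M$. The coefficient of $y_{t-1}$ is thus the identity, as in the analysis of [HSZ17]. Define
$$\mathcal E(k,T)=\inf_{\text{law of }\Phi}\ \sup_{(x,w)}\Big(\mathbb E_\Phi\min_M\|M\tilde X-w\|_T^2-\inf_\Theta\|p^\Theta-w\|_T^2\Big),$$
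where the supremum is over admissible sequences in all dimensions.

Write $\hat f(z)=\sum_if(i)z^i$ for $|z|=1$. For a fixed $x$ and a random filter $f$, Parseval's identity gives
$$\mathbb E\|f*x\|_T^2\le\|x\|_T^2\ \sup_z\mathbb E|\hat f(z)|^2.\tag{2}$$

### 2.3 Time scales are localized in frequency

For integers $j$ and $r\ge0$, define the *Taylor filter* $g_{j,r}=\frac1{r!}\partial_s^rg_s|_{s=j}$.

**Lemma 2.1.** *The following hold uniformly in $|z|=1$.*

1. *$\|g_{j,r}\|_1\le2$, and $g_s=\sum_{r\ge0}(s-j)^rg_{j,r}$ whenever $|s-j|\le1/2$.*
2. *For each $r\ge1$, we have $\sum_j|\hat g_{j,r}(z)|^2=O(1)$.*
3. *For any family of real intervals $[s,s']$ with disjoint interiors, $\sum|\hat g_{s'}(z)-\hat g_s(z)|^2=O(1)$.*

*Proof.* Put $a=e^s$. The formula $g_s(i)=a(1+a)^{-i}$ defines an analytic $\ell_1$-valued function on $|\operatorname{Im}s|<\pi/2$. For $|\operatorname{Im}s|\le1$,
$$\|g_s\|_1=\frac{|a|}{|1+a|-1}\le\frac{|a|}{\operatorname{Re}a}\le2.$$
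Cauchy's estimate on the circle $|s-j|=1$ gives part 1.

With $\zeta=1-z$, we have
$$\hat g_s(z)=\frac{za}{a+\zeta},\qquad\partial_s\hat g_s(z)=\frac{za\zeta}{(a+\zeta)^2}.\tag{3}$$
The derivative vanishes if $\zeta=0$. Otherwise, since $\operatorname{Re}\zeta\ge0$, the angle between $a$ and $\zeta$ is at most $1+\pi/2<\pi$. Thus $|a+\zeta|=\Omega(|a|+|\zeta|)$, and
$$|\partial_s\hat g_s(z)|=O\big(e^{-|\operatorname{Re}s-\log|\zeta||}\big).$$
Cauchy's estimate now gives $|\hat g_{j,r}(z)|=O(e^{-|j-\log|\zeta||})$ for $r\ge1$, which proves part 2. Integrating over real $s$ shows that $s\mapsto\hat g_s(z)$ has total variation $O(1)$, which proves part 3. ∎

## 3 The sketched filtering algorithm

The algorithm keeps at most $k/2$ *exact filters*. It spends the rest of its budget on random combinations of a larger *dictionary*. Let $k\ge2$, $K=2\Lambda+1$ and $R=\lceil\log_2T\rceil$. Below, $j$ ranges over the $K$ integers in $[-\Lambda,\Lambda]$.

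**Large budget ($k\ge2K$).** Let $q=\lfloor k/(2K)\rfloor$. The exact filters are the $g_{j,r}$ with $r<q$. The dictionary consists of the filters $2^{-r/2}g_{j,r}$ with $q\le r\le R$.

**Small budget ($k<2K$).** Let $b$ be the least power of two with $b\ge4K/k$. The exact filters are the $g_j$ with $b\mid j+\Lambda$. There are at most $\lceil k/4\rceil\le k/2$ of them. The dictionary consists of:

- the filters $2^{-r/2}g_{j,r}$ with $1\le r\le R$;
- the differences $g_{j+2^h}-g_j$ with $0\le h<\log_2b$, $\ 2^h\mid j+\Lambda$ and $j+2^h\le\Lambda$.

In both cases the dictionary $\psi_1,\dots,\psi_N$ has size $N=O(L^2)$.

> **Algorithm 1: Sketched filtering**
>
> 1. Given $T$ and $k$, form the exact filters and the dictionary.
> 2. Draw $k'=\lceil k/2\rceil$ independent uniform vectors $\xi_1,\dots,\xi_{k'}\in\{\pm1\}^N$.
> 3. Let the bank consist of the exact filters and the filters $\phi_j=\sum_i\xi_j(i)\psi_i$, for $j\le k'$.
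> 4. In round $t$, compute $\tilde X_t$ and predict
> $$\hat y_t=y_{t-1}+\Big(\sum_{\tau<t}w_\tau\tilde X_\tau^\top\Big)\Big(\tfrac1TI+\sum_{\tau\le t}\tilde X_\tau\tilde X_\tau^\top\Big)^{-1}\tilde X_t.$$

Step 4 is the Vovk–Azoury–Warmuth forecaster. Only lags below $T$ are used, so the algorithm performs polynomially many operations.

## 4 Analysis

We now state the main theorem in full. Put
$$\rho_k=\min\Big\{1,\frac{\log^2(2+L/k)}k\Big\},\qquad\varepsilon_k=\rho_ke^{-60\pi^2k/L},\qquad c_0=\frac1{1200\pi^2}.$$

**Theorem 1** (Main). *There is an absolute constant $c_1>0$ for which the following hold.*

**(a)** *Let $2\le k\le T$, and use the bank of Algorithm 1. For each $\Theta$ there is a matrix $M_\Theta$, depending only on $\Theta$ and the bank, such that every fixed admissible sequence satisfies*
$$\mathbb E\|M_\Theta\tilde X-w\|_T^2\le\|p^\Theta-w\|_T^2+O\big(\rho_ke^{-c_1k/L}+1/T\big).$$
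*The expected squared-loss regret of Algorithm 1 on that sequence is $O(T\rho_ke^{-c_1k/L}+mnkL)$.*

**(b)** *If $1\le k\le c_0L^2$, then $\mathcal E(k,T)=\Omega(\varepsilon_k)$. This holds already for noiseless data with $n=m=d=1$.*

**(c)** *For the same range of $k$, replace the $k$ convolutions by any $k$ real functions of the time and the entire input sequence, possibly chosen at random. There is a distribution $\mathcal D$ over noiseless trajectories of one system with $n=m=d=1$ such that*
$$\mathbb E_{\mathrm{features}}\ \min_M\ \mathbb E_{\mathcal D}\|M\tilde X-w\|_T^2=\Omega(\varepsilon_k).$$

Since $M_\Theta$ does not depend on the data, the first bound in (a) can be averaged over any $\mathcal D$. The tradeoff is therefore the same in the batch setting.

For $k$ a large multiple of $L^2$, the regret in (a) is polylogarithmic, as is familiar for this forecaster [RAH26]. The coin-flipping $\Omega(\sqrt T)$ argument mentioned in [HSZ17, Section 2.2] is valid for the absolute loss, but not for the squared loss.

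We prove (a) and (c) here. Appendix A proves (b) by packing the hard distribution into one trajectory.

### 4.1 The upper bound via a factorization

Write $\hat\psi(z)=(\hat\psi_1(z),\dots,\hat\psi_N(z))$.

**Lemma 4.1.** *For every $s\in[-\Lambda,\Lambda]$, there are $v_s$ in the span of the exact filters and $\beta(s)\in\mathbb R^N$ such that*
$$\Big\|g_s-v_s-\sum_i\beta_i(s)\psi_i\Big\|_1\le\frac2T.$$
*Moreover, $\|\beta(s)\|^2\le\gamma$ and $\|\hat\psi(z)\|^2\le\gamma$ for all $s,z$, where $\gamma=O(\log(2+L/k))\,e^{-\Omega(k/L)}$.*

*Proof.* Expand $g_s$ about the nearest integer $j$, and discard the terms with $r>R$. By Lemma 2.1(1), the error is at most $2\cdot2^{-R}\le2/T$. The coefficient of $2^{-r/2}g_{j,r}$ is $2^{r/2}(s-j)^r$, which is at most $2^{-r/2}$ in absolute value.

For a large budget, this gives $\|\beta(s)\|^2\le2^{1-q}$. Lemma 2.1(2) gives $\|\hat\psi(z)\|^2=O(2^{-q})$. Since $q=\Omega(k/L)$, the claim follows.

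For a small budget, we must also represent the leading term $g_j$. Read the last $\log_2b$ binary digits of $j+\Lambda$, from highest to lowest. This writes $g_j$ as an exact filter plus at most one difference for each $h$. Hence $\|\beta(s)\|^2\le1+\log_2b$.

By Lemma 2.1(3), the differences with a given $h$ contribute $O(1)$ to $\|\hat\psi(z)\|^2$. The Taylor filters contribute $O(1)$ in total. Finally, $1+\log_2b=O(\log(2+L/k))$ and $k/L=O(1)$. ∎

*Proof of Theorem 1(a).* If $\rho_k=1$, then $k=O(L)$ and $M_\Theta=0$ suffices. Otherwise, define
$$f_s=v_s+\frac1{k'}\sum_{j=1}^{k'}\langle\xi_j,\beta(s)\rangle\,\phi_j.\tag{4}$$
This filter lies in the span of the bank, and $\mathbb Ef_s=v_s+\sum_i\beta_i(s)\psi_i$.

For a uniform sign vector $\xi$ and any $u,v\in\mathbb C^N$,
$$\mathbb E\big|(\xi^\top u)(\xi^\top v)-u^\top v\big|^2=\sum_{i<i'}|u_iv_{i'}+u_{i'}v_i|^2\le2\|u\|^2\|v\|^2.$$
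Taking $u=\beta(s)$ and $v=\hat\psi(z)$ gives
$$\mathbb E|\hat f_s(z)-\mathbb E\hat f_s(z)|^2\le4\gamma^2/k.$$

Clip the $s_l$ in (1), and replace each $g_{s_l}$ by $f_{s_l}$. The resulting predictions have the form $\tilde p=M_\Theta\tilde X$, and $\mathbb E\tilde p_t=p_t^\Theta+O(1/T)$. By (2), Minkowski's inequality and $\sum_l\|c_l\|\|b_l\|\le1$, we have $\mathbb E\|\tilde p-\mathbb E\tilde p\|_T^2\le4\gamma^2/k$. Therefore
$$\mathbb E\|\tilde p-w\|_T^2=\|\mathbb E\tilde p-w\|_T^2+\mathbb E\|\tilde p-\mathbb E\tilde p\|_T^2\le\|p^\Theta-w\|_T^2+O(1/T)+\frac{4\gamma^2}k.$$

For the regret we use [CL06, Theorem 11.8]. With labels in $[-1,1]$, features in $\mathbb R^p$ of norm at most $X$, and regularization $1/T$, the forecaster's regret against any $\theta$ is at most
$$\|\theta\|^2/T+p\log(1+T^2X^2/p).$$
Here $p\le n(k+2)$ and $X=T^{O(1)}$. Also $\|M_\Theta\|_F=O(1+\sqrt{N\gamma})$, by (1) and (4). Summing over the $m$ output coordinates gives regret $O(mnkL)$ against $M_\Theta$. ∎

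### 4.2 Smoothed thresholds are far from low rank

Let $\kappa(v)=1/(1+e^{-2v})=\frac12e^v\operatorname{sech}v$. We use two elementary facts:
$$\det[\operatorname{sech}(s_i-s_j)]_{i,j}=\prod_{i<j}\tanh^2(s_i-s_j),\qquad\prod_{i\ge1}\tanh(ih)\ge e^{-\pi^2/(8h)}\quad(h>0).\tag{5}$$
The first is Cauchy's determinant formula. The second holds because $-\log\tanh$ is decreasing on $(0,\infty)$ and has integral $\pi^2/8$.

**Lemma 4.2.** *Let $\lambda\ge1$, and let $r\ge1$ be an integer. There are a set $S\subset[0,\lambda]$ with $|S|\le\lambda+2r$, and a distribution $\nu$ on $S\times S$ with $\nu(s,u)\ge1/(2|S|^2)$, such that every real matrix $F$ of rank at most $r$ satisfies*
$$\mathbb E_{(s,u)\sim\nu}\big(F(s,u)-\kappa(s-u)\big)^2=\Omega\Big(\min\Big\{1,\frac{\log^2(2+\lambda/r)}r\Big\}\,e^{-2\pi^2r/\lambda}\Big).$$

*Proof.* Write $Q(s,u)=\kappa(s-u)$, and let $\varepsilon$ denote the left side. Put $b=\lfloor\lambda/r\rfloor$.

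**Case 1: $b\ge e^{24\pi}$.** Let $S=\{1,\dots,rb\}$, divided into $r$ consecutive blocks of length $b$. Set $H(s,u)=1/(s-u)$ when $s\ne u$ lie in the same block, and $H(s,u)=0$ otherwise. Hilbert's inequality gives $\|H\|_{\rm op}\le\pi$. Also,
$$\Sigma:=\sum_{s,u}|H(s,u)|=2r\sum_{i<b}\frac{b-i}i\ge rb\log b.$$
Since $\kappa(v)-\kappa(-v)=\tanh v$, we have $\langle Q,H\rangle\ge\frac12\tanh(1)\,\Sigma\ge\Sigma/3$.

Let $\nu$ be the equal mixture of the uniform distribution and $|H|/\Sigma$. Its two components give
$$\|F-Q\|_F\le rb\sqrt{2\varepsilon},\qquad|\langle F-Q,H\rangle|\le\Sigma\sqrt{2\varepsilon}.$$
We may assume $\varepsilon\le1/72$, so that $\langle F,H\rangle\ge\Sigma/6$.

Let $Q_0(s,u)$ be 1 when $s$ lies in a later block than $u$, and 0 otherwise. It has rank at most $r$, and $\langle Q_0,H\rangle=0$. Outside the diagonal blocks, $|Q-Q_0|\le e^{-2|s-u|}$. Hence $\|Q-Q_0\|_F^2\le rb^2+rb\le2rb^2$. As $F-Q_0$ has rank at most $2r$,
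$$\frac{rb\log b}6\le\langle F-Q_0,H\rangle\le\pi\sqrt{2r}\,\|F-Q_0\|_F\le2\pi rb\,(\sqrt{r\varepsilon}+1).$$
It follows that $\sqrt{r\varepsilon}\ge(\log b)/(24\pi)$, as required.

**Case 2: $b<e^{24\pi}$.** Let $h=\lambda/(2r)$ and $S=\{h,2h,\dots,2rh\}$, and let $\nu$ be uniform. By (5),
$$\det Q\ge\big(\tfrac12e^{-\pi^2/(4h)}\big)^{2r}.$$
Let $\nabla$ subtract from each row, other than the first, the preceding row. Then $\det\nabla=1$ and $\|\nabla\|_{\rm op}\le2$. Each column of $Q$ is increasing with values in $[0,1]$, so $\|\nabla Q\|_F^2\le2r$.

Let $\sigma_1\ge\dots\ge\sigma_{2r}$ be the singular values of $\nabla Q$. The AM–GM inequality gives first $\prod_{i\le r}\sigma_i^2\le2^r$, and then
$$\sum_{i>r}\sigma_i^2\ge r\Big(\frac{(\det Q)^2}{2^r}\Big)^{1/r}\ge\frac r{32}e^{-\pi^2/h}.$$
By the Eckart–Young theorem, this sum is at most $\|\nabla F-\nabla Q\|_F^2\le16r^2\varepsilon$. Thus $\varepsilon\ge e^{-2\pi^2r/\lambda}/(512r)$. This suffices, because $\lambda/r=O(1)$. ∎

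### 4.3 From matrices to arbitrary features

Fix $\lambda=L/10$. For $s,u\in[0,\lambda]$, define
$$\omega_u=T^{-1/5}e^u,\qquad x_t^u=\cos(\omega_ut),\qquad g^s=g_{s-L/5}.$$
Both $\omega=\omega_u$ and the parameter $a=T^{-1/5}e^s$ of $g^s$ lie in $[T^{-1/5},T^{-1/10}]$.

At $z=e^{-\mathrm i\omega}$ we have $|1-z-\mathrm i\omega|\le\omega^2/2$, $\ |a+1-z|\ge a$ and $|a+\mathrm i\omega|\ge\omega$. So (3) gives $\hat g^s(z)=a/(a+\mathrm i\omega)+O(\omega)$. The mass of $g^s$ at lags $t$ and beyond is $(1+a)^{1-t}$. Consequently,
$$(g^s*x^u)_t=\operatorname{Re}\frac{ae^{\mathrm i\omega t}}{a+\mathrm i\omega}+O\big(T^{-1/10}+(1+a)^{1-t}\big).\tag{6}$$

**Lemma 4.3.** *Let $1\le k\le c_0L^2$ and $\sqrt T\le\ell\le T$. Take $S,\nu$ from Lemma 4.2 with $r=k+2$. For any matrices $X^u\in\mathbb R^{\ell\times r}$ and vectors $\theta_s\in\mathbb R^r$,*
$$\mathbb E_{(s,u)\sim\nu}\|X^u\theta_s-g^s*x^u\|_\ell^2=\Omega(\varepsilon_k).$$

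*Proof.* Define the linear functional $\Gamma_u(v)=\frac2\ell\sum_{t\le\ell}v_t\cos(\omega_ut)$. It satisfies $|\Gamma_u(v)|\le2\|v\|_\ell$. The geometric sums $\sum_{t\le\ell}e^{2\mathrm i\omega t}$ and $\sum_{t\le\ell}(1+a)^{1-t}$ are both $O(T^{1/5})$. Therefore (6) gives
$$\Gamma_u(g^s*x^u)=\frac{a^2}{a^2+\omega^2}+O(T^{-1/10})=\kappa(s-u)+O(T^{-1/10}).$$

The matrix $F(s,u)=\Gamma_u(X^u\theta_s)$ has rank at most $r$, and
$$(F(s,u)-\kappa(s-u))^2\le8\|X^u\theta_s-g^s*x^u\|_\ell^2+O(T^{-1/5}).$$
By Lemma 4.2 and $r\le3k$, the left side has expectation $\Omega(\varepsilon_k)$. The last term is negligible, since $\varepsilon_k=\Omega(T^{-1/20}/L^2)$. ∎

*Proof of Theorem 1(c).* The scalar system with $B=1$, $C=1/2$, $D=0$ and mode $g^s$ has admissible increments
$$w=\tfrac12(x-g^s*x).\tag{7}$$
Because $x_t$ is a feature, the best squared error for $w$ is one quarter of the best squared error for $g^s*x$.

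Let $\mathcal D_s$ draw $u\sim\nu(\cdot\mid s)$ and run this system on $x^u$. Fix the feature map, and let $X^u$ list its feature vectors on input $x^u$. Apply Lemma 4.3 with $\ell=T$ and the optimal $\theta_s$. The minimum risk on $\mathcal D_s$, averaged over $s$, is $\Omega(\varepsilon_k)$. Average over the feature map as well, and choose an $s$ for which the expected minimum risk is at least this average. ∎

## 5 Conclusion

The $\log^2T$ filters of [HSZ17] are necessary for polynomially small error, but exponentially more than necessary for vanishing error. Our results are asymptotic, and we do not claim a gain at practical horizons. They count features and learned parameters, not the memory used to compute the convolutions. For deterministic banks, a gap of one factor of $\log\log T$ remains. It parallels the gap in the approximate rank of the triangular matrix.

## Guide to the Appendix

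- Appendix A proves Theorem 1(b), the lower bound on a single trajectory.
- Appendix B proves Theorem 2, the lower bound for the Hankel filters.
- Appendix C proves Theorem 3, which gives one bank for all sequences.
- Appendix D proves Theorem 4, on minimax regret.
- Appendix E shows what changes when outputs are also filtered.

## A The lower bound on a single trajectory

We concatenate the sinusoids of Lemma 4.3. Random signs prevent one block from canceling the error in another. An initial impulse forces every useful filter to have polynomially bounded norm.

*Proof of Theorem 1(b).* Take $S,\nu$ from Lemma 4.3, and fix $s\in S$. Put
$$T'=\lceil T/2\rceil,\qquad\ell=\lceil\sqrt T\rceil,\qquad J=\lfloor(T-T')/\ell\rfloor,\qquad J_u=\lfloor J\nu(u\mid s)\rfloor.$$
Then $J\ge\sqrt T/3$. Since $\nu(u\mid s)=\Omega(L^{-4})$, we have $J_u\ge J\nu(u\mid s)/2\ge T^{2/5}$.

Set $x_1=1$, and $x_t=0$ for $1<t\le T'$. Next, for each $u\in S$, append $J_u$ copies of $(x_1^u,\dots,x_\ell^u)$, each multiplied by an independent uniform sign. Pad with zeros, and define $w$ by (7).

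Fix a bank, and truncate all filters to lags below $T$. The possible errors in predicting $g^s*x$ are the sequences $e*x$, where $e$ lies in the affine space
$$\mathcal A_s=\operatorname{span}(\delta_0,\delta_1,\phi_1,\dots,\phi_k)-g^s.$$
Define a seminorm by $q_s(e)^2=\sum_u\nu(u\mid s)\|e*x^u\|_\ell^2$. We compare $\|e*x\|_T$ with $q_s(e)$.

**Step 1: the minimizer is bounded.** Since $-g^s\in\mathcal A_s$, any minimizer $e$ of $\|e*x\|_T$ has $\|e*x\|_T\le1$. Hence $\sum_t|(e*x)_t|\le T$. For $t\le T'$ we have $(e*x)_t=e(t-1)$, so $\sum_{i<T'}|e(i)|\le T$. For $t>T'$, the difference $(e*x)_t-e(t-1)$ involves only lags below $T'$. It therefore has absolute value at most $T$. Altogether, $\|e\|_1\le T+T^2/2\le T^2$.

**Step 2: a fixed filter.** Fix $e$. On a block of type $u$ with sign $\sigma$, the sequence $e*x$ equals $\sigma(e*x^u)$ plus a vector determined by the earlier signs. By the parallelogram law, at least one value of $\sigma$ gives the block a squared Euclidean norm of at least $\ell\|e*x^u\|_\ell^2$. Designate one such value, as a function of the earlier signs.

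The events that the designated values occur are independent, each with probability $1/2$. By Hoeffding's inequality, at least $J_u/4$ of them occur among the blocks of type $u$, except with probability $e^{-J_u/8}$. If this happens for all $u$, then
$$\|e*x\|_T^2\ge\frac{\ell J}{8T}q_s(e)^2\ge\frac{q_s(e)^2}{25}.\tag{8}$$

**Step 3: all bounded filters.** The set $\{e\in\mathcal A_s:\|e\|_1\le T^2\}$ has a $1/T$-net in $\ell_1$ of size at most $(5T^3)^{k+2}=e^{O(L^3)}$. By a union bound, (8) holds on the whole net with probability at least $1/2$. Both seminorms in (8) are bounded by $\|e\|_1$. On this event, Step 1 therefore gives
$$\min_{\mathcal A_s}\|e*x\|_T\ge\tfrac15\min_{\mathcal A_s}q_s(e)-\tfrac2T.$$
Consequently,
$$\mathbb E_{\rm signs}\min_{\mathcal A_s}\|e*x\|_T^2\ge\tfrac1{100}\min_{\mathcal A_s}q_s(e)^2-O(T^{-2}).$$

By Lemma 4.3, the average of the right side over $s$ is $\Omega(\varepsilon_k)$. This holds for every bank, and the distribution of the data does not depend on the bank. For any random bank, some choice of $s$ and the signs therefore has expected error $\Omega(\varepsilon_k)$. The comparator has zero loss on these data. ∎

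## B The Hankel filters

The filters of [HSZ17] are the top eigenvectors of the $T\times T$ matrix
$$Z_{ij}=\frac2{(i+j-1)(i+j)(i+j+1)},$$
with coordinates read as the lags $1,\dots,T$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues.

**Theorem 2.** *Let the bank consist of the top $k\le c_0L^2$ eigenvectors of $Z$. There is a noiseless admissible sequence with $n=m=d=1$ on which $\min_M\|M\tilde X-w\|_T^2=\Omega(1)$.*

The reason is that eigenvectors with large eigenvalues have short memory.

**Lemma B.1.** *If $k\le c_0L^2$, then $\sigma_k\ge T^{-1/2}$.*

*Proof.* Restrict $Z$ to the $k$ indices $\lceil T^{(1+j/k)/20}\rceil$, for $1\le j\le k$. They are at most $2T^{1/10}$, and their logarithms are separated by at least $2h$, where $h=L/(80k)$.

On these indices, let $G_{ij}=2\sqrt{ij}/(i+j)=\operatorname{sech}(\frac12\log(i/j))$. This matrix is positive definite. By (5) and Cramer's rule,
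$$(G^{-1})_{ii}=\prod_{j\ne i}\coth^2\big(\tfrac12\log(i/j)\big)\le e^{\pi^2/(2h)}\le T^{1/10}.$$
Thus $\lambda_{\min}(G)\ge1/\operatorname{tr}G^{-1}\ge T^{-1/10}/k$. It follows that $[1/(i+j)]\succeq\frac{T^{-1/5}}{4k}I$.

Our submatrix of $Z$ is the entrywise product of $[1/(i+j)]$ with $P=[2/((i+j-1)(i+j+1))]$. The matrix $P$ is positive semidefinite, being an entrywise product of two positive semidefinite Cauchy matrices. Its diagonal entries are at least $T^{-1/5}/8$. By the Schur product theorem, the submatrix has least eigenvalue at least $T^{-2/5}/(32k)\ge T^{-1/2}$. Eigenvalue interlacing completes the proof. ∎

*Proof of Theorem 2.* Let $V$ be the span of the bank. By Lemma B.1, each $f\in V$ equals $Zv$ for some $v$ with $\|v\|_2\le\sqrt T\|f\|_2$. Row $i$ of $Z$ has norm $O(i^{-5/2})$, so
$$\sum_{i\ge T/5}|f(i)|=O(\|f\|_2/T)\qquad(f\in V).\tag{9}$$

Let $T'=\lceil T/2\rceil$, and let $\|f\|_{\rm head}$ be the Euclidean norm over lags below $T'$. By (9), $\|f\|_2\le2\|f\|_{\rm head}$ on $V$. We can therefore write
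$$V+\operatorname{span}(\delta_0,\delta_1)=V+V',$$
where $\dim V'\le2$ and $V'$ is orthogonal to $V$ on lags below $T'$.

Take $x_1=1$, $\ x_t=0$ for $1<t\le T'$, and $x_t=1$ for $t>T'$. For $j=1,\dots,4$, let $g^{(j)}$ be the mode with $\alpha=1-j/T$. Let $f=f_1+f_2$, with $f_1\in V$ and $f_2\in V'$, minimize $\|f*x-g^{(j)}*x\|_T$.

Then $\|f*x\|_T\le2$. The impulse gives $\|f_1\|_{\rm head}\le\|f\|_{\rm head}\le2\sqrt T$. By (9), for $3T/4\le t\le T$,
$$(f_1*x)_t=f_1(t-1)+\sum_{i<t-T'}f_1(i)=\sum_if_1(i)+O(T^{-1/2}).$$
On this window, $f*x$ is therefore uniformly within $O(T^{-1/2})$ of the space spanned by the constants and $V'*x$. That space has dimension at most three and does not depend on $j$.

On the same window,
$$(g^{(j)}*x)_t=1-e^{-j(t/T-1/2)}+O(1/T).$$
The four functions $1-e^{-j\tau}$ are linearly independent on $[1/4,1/2]$. So the normalized Gram matrix of the four target sequences converges to a fixed positive definite matrix. By the Eckart–Young theorem, one target has root-mean-square distance $\Omega(1)$ from our three-dimensional space. Using this mode in (7) proves the theorem. ∎

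## C One bank for all sequences

**Theorem 3.** *For $1/L\le\varepsilon\le1$, there is a fixed bank of $O((\log\log T)^3/\varepsilon^2)$ filters with the following property. For each $\Theta$ there is an $M_\Theta$ such that all admissible sequences satisfy*
$$\|M_\Theta\tilde X-w\|_T^2\le\|p^\Theta-w\|_T^2+O(\varepsilon).$$

*Proof.* Use the exact filter and dictionary for budget $k=2$, so that we may take $1\le\gamma=O(\log L)$. Draw $k'$ sketches, with $k'$ to be chosen. Let $W=\frac1{k'}\sum_j\xi_j\xi_j^\top-I$, which always satisfies $\|W\|_{\rm op}\le N$. The filter (4) obeys
$$\hat f_s(z)-\hat g_s(z)=\beta(s)^\top W\hat\psi(z)+O(1/T).$$

The set $\{\beta(s)\}$ is a union of $K$ curves, each of length $O(1)$. Each $\hat\psi_i$ is a rational function of degree $O(L)$, bounded by 4 on the unit circle. On the circle, its real and imaginary parts are either constant or take each value $O(L)$ times. Their total variation is thus $O(L)$, and the curve $\{\hat\psi(z)\}$ has length $O(NL)$.

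Both sets consequently have $L^{-5}$-nets of size $L^{O(1)}$. Rounding to these nets changes $\beta(s)^\top W\hat\psi(z)$ by $O(N\sqrt\gamma L^{-5})=O(\varepsilon)$.

By [Ach03] and polarization, fixed real vectors $u,v$ satisfy
$$\Pr\big[|u^\top Wv|>\eta\|u\|\|v\|\big]\le4e^{-k'\eta^2/12}\qquad(0<\eta\le1).$$
Take $\eta=\varepsilon/\gamma$, and let $k'$ be a large constant times $\gamma^2\varepsilon^{-2}\log L$. Take a union bound over both nets, treating real and imaginary parts separately. With probability at least $1/2$,
$$\sup_{|s|\le\Lambda}\ \sup_z|\hat f_s(z)-\hat g_s(z)|=O(\varepsilon).$$
Fix such a draw, and construct $M_\Theta$ from the filters $f_s$ as in Section 4.1. By (1) and (2), $\|M_\Theta\tilde X-p^\Theta\|_T=O(\varepsilon)$ for every admissible input. Since $\|p^\Theta-w\|_T\le5$, the claim follows. ∎

## D Minimax regret under the absolute loss

**Theorem 4.** *For convex 1-Lipschitz losses, a deterministic polynomial-time algorithm has regret $O(\sqrt{T\log\log T})$ against all comparators $\Theta$, in all dimensions. For the loss $|\hat y_t-y_t|$ with $n=m=d=1$, every algorithm has expected regret $\Omega(\sqrt{T\log\log T})$ on some admissible sequence.*

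### D.1 Upper bound

Clip the modes in (1), and truncate their Taylor expansions at order $R$. This gives
$$p_t^\Theta=\sum_{i=1}^{N'}M_iX_{t,i}+O(1/T),\qquad\sum_i\|M_i\|_F\le5.$$
Here the $N'=O(L^2)$ vectors $X_{t,i}$ are $x_t$, $x_{t-1}$ and the $(g_{j,r}*x)_t$. Each has norm at most 2.

Let $\nabla_t$ be a subgradient of the loss at the learner's prediction. For each $i$, run online gradient descent over $\|M\|_F\le5$ on the linear losses $M\mapsto\langle\nabla_t,MX_{t,i}\rangle$. Each copy has regret $O(\sqrt T)$ [Zin03]. Average the $N'$ predictions by exponential weights on the same linear losses, which lie in $[-10,10]$. This adds regret $O(\sqrt{T\log N'})$ [CL06, Theorem 2.2].

The linearized regret is thus $O(\sqrt{T\log L})$ against every predictor $MX_{t,i}$ with $\|M\|_F\le5$. The same bound holds against their convex hull, which contains $\sum_iM_iX_{t,i}$. Since the losses are convex and Lipschitz, the upper bound follows. ∎

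### D.2 Lower bound

Let the $w_t$ be independent uniform signs, and let $x_t$ depend only on earlier signs. Every learner then has expected total loss at least $T$. The comparator $p=\frac12(g^s*x-x)$ takes values in $[-1,1]$, so its loss in round $t$ is $1-w_tp_t$. Since $\mathbb E\,w_tx_t=0$, the expected regret is at least
$$\tfrac12\,\mathbb E\max_s\sum_tw_t(g^s*x)_t.\tag{10}$$

We choose the inputs by binary search over time scales. Let $\Delta$ be a large constant, and put $h=\lfloor\log_2(\lambda/(2\Delta))\rfloor=\Theta(\log\log T)$, where $\lambda=L/10$. The candidates are $s=2\Delta i$, for $1\le i\le2^h$.

Run $h$ phases of length $\lfloor T/h\rfloor$, and use zero input in any remaining rounds. In each phase, let $u$ be the midpoint of the surviving candidates, and play the input $x^u$. Keep the upper half of the candidates if $\sum w_tx_t>0$ over the phase, and the lower half otherwise.

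Write $u_t$ for the most recent midpoint at time $t$, and $s^*$ for the last survivor. In each phase, $\sum x_t^2=\Omega(T/h)$. Khintchine's inequality gives
$$\mathbb E\sum_tw_tx_t\mathbf 1[s^*>u_t]=\sum_{\rm phases}\mathbb E\Big(\sum_{t\in\rm phase}w_tx_t\Big)_+=\Omega(\sqrt{Th}),\tag{11}$$
with an implied constant independent of $\Delta$.

For a fixed candidate $s$, the error $e_t(s)=(g^s*x)_t-x_t\mathbf 1[s>u_t]$ depends only on earlier signs, and $|e_t(s)|\le2$. Every midpoint is an odd multiple of $\Delta$. So, in the notation of (6),
$$\Big|\frac a{a+\mathrm i\omega}-\mathbf 1[s>u]\Big|\le e^{-|s-u|}\le e^{-\Delta}.$$
After the first $\sqrt T$ rounds of a phase, earlier phases contribute at most $(1+a)^{1-\sqrt T}=o(1)$ to $g^s*x$. Hence (6) shows that $|e_t(s)|\le2e^{-\Delta}$ outside a fixed set of $O(h\sqrt T)$ rounds.

Azuma's inequality and a union bound over the $2^h$ candidates now give
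$$\mathbb E\max_s\Big|\sum_tw_te_t(s)\Big|=O\Big(\sqrt{h\big(Te^{-2\Delta}+h\sqrt T\big)}\Big).$$
For a large enough constant $\Delta$ and all large $T$, this is at most half of (11). Taking $s=s^*$ in (10) gives expected regret $\Omega(\sqrt{Th})$. The data are drawn independently of the learner, so some fixed sequence attains this bound. ∎

## E Filtering the outputs

**Proposition E.1.** *For $0<\eta<1/2$, one filter of the past increments and $O(\log^2(1/\eta))$ filters of the input achieve excess mean squared error $O(\eta)$, for every $T$ and every admissible sequence.*

*Proof.* Let $P$ be the mode with $\alpha=1-\eta$, and let $G=\delta_0-P$. Then
$$\hat G(z)=\frac{1-z}{1-(1-\eta)z},\qquad|\hat G(z)|\le\min\Big\{1+\eta,\ \frac{|1-z|}\eta\Big\}.$$
By (3), $|\hat G(z)\hat g_s(z)|\le e^s/\eta$.

In (1), delete the modes with $s_l<-2\log(1/\eta)$. Clip the others to $s_l\le2\log(1/\eta)$, and truncate their Taylor expansions at order $\lceil\log_2(1/\eta)\rceil$. The resulting predictor $p'$ uses $O(\log^2(1/\eta))$ fixed input filters, and so does $G*p'$. By (2), $\|G*(p'-p^\Theta)\|_T=O(\eta)$.

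Predict $\hat w=P*w+G*p'$. Since $P(0)=0$, this uses only past increments. Finally, $w-\hat w=G*(w-p')$, so
$$\|w-\hat w\|_T\le(1+\eta)\|w-p^\Theta\|_T+O(\eta).$$
Squaring, and using $\|w-p^\Theta\|_T\le5$, proves the claim. ∎
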